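# COLOR CODING WITHOUT CHOICE: EQUIVARIANT COUNTING OF PATHS AND PATTERNS AT SINGLE-EXPONENTIAL COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The l-div framework strengthens message passing by sorting the neighbors of a node according to the lengths, up to $l$, of the paths that join them to it. Its goal is a model that is deterministic, permutation equivariant and only single-exponential in $l$. For walks, matrix powers achieve this. For simple paths, higher-order GNNs need order $\Omega(l)$, while color coding and its successors break the symmetry of the graph. We prove that breaking symmetry is unnecessary. For every pattern with $k$ nodes and treewidth $w$, the embeddings into an $n$-node graph can be detected exactly, and counted within relative error $\varepsilon$, at cost $(2^kn^{w+1}/\varepsilon)^{O(1)}$, by a deterministic computation whose every intermediate state is equivariant. The same holds for the multilinear monomials of any homogeneous monotone circuit. Consequently, paths and cycles of logarithmic length can be detected in Choiceless Polynomial Time with counting, although no fixed level of the Weisfeiler-Lehman hierarchy detects such cycles. The proof replaces hash functions by a canonical decomposition into a few distributions, each of which avoids any small set with probability either zero or at least $e^{-k}$.

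## 1 INTRODUCTION

Aggregate-combine graph neural networks (AC-GNNs) are cheap and respect the symmetries of their input, but they are bounded by the Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019). They cannot even tell whether a node lies on a triangle. This paper studies the price of supplying the missing structural information without giving up symmetry.

Our starting point is the l-div framework (Anonymous). It labels an edge $(u,v)$ by the lengths $t\le l$ for which there is a path of length $t$ from $u$ to $v$. That paper argues for a model that uses no randomness and costs $2^{l-1}$ times a polynomial. It defines the labels by paths but computes them from powers of the adjacency matrix, which count walks. Walk labels are definable with three variables, whereas simple-path labels escape every fixed WL level. We show that single-exponential cost can be attained for simple paths too.

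Earlier work offers three routes to such information.

1. Higher-order networks (Morris et al., 2019) are equivariant, but need $n^{\Omega(l)}$ tuples for this task.
2. Networks that list substructures or paths (Bouritsas et al., 2022; Paolino et al., 2024) are equivariant, but the lists can have length $n^{\Omega(l)}$.
3. Color coding (Alon et al., 1995), multilinear detection (Koutis, 2008) and representative families (Fomin et al., 2016) have single-exponential cost. So does approximate counting (Björklund et al., 2019; Lokshtanov et al., 2021), which has recently become faster (Koana, 2026; Panolan et al., 2026). These algorithms give the nodes random values or use an ordering of the nodes. GNN results for colorful paths likewise take the coloring as input (Dai et al., 2026).

The same distinction appears in logic. Color coding has been formalized over structures with built-in arithmetic (Chen et al., 2017; Bannach & Tantau, 2019). Computation without an order is modeled by Choiceless Polynomial Time with counting, or CPT (Blass et al., 1999; 2002). CPT is stronger than fixed-point logic with counting, the standard examples being Cai-Fürer-Immerman queries (Dawar et al., 2008). It is strictly weaker than polynomial time (OpenAI, 2026), so there is no general way to remove symmetry breaking from an efficient algorithm. To our knowledge, it was not known whether it can be removed from color coding at single-exponential cost.

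We prove the following.

(1) The multilinear monomials of a homogeneous monotone circuit of size $s$ and degree $k$ can be counted equivariantly, within relative error $\varepsilon$, at cost $(2^ks/\varepsilon)^{O(1)}$ (Theorem 5.1).

(2) Embeddings of any $k$-node pattern of treewidth $w$ can be detected and approximately counted equivariantly at cost $(2^kn^{w+1}/\varepsilon)^{O(1)}$ (Theorem 5.2).

(3) The simple-path version of the l-div framework has equivariant cost $2^{O(l)}n^{O(1)}$ (Corollary 6.1).

(4) The logarithmic path problem, which color coding placed in polynomial time, is in CPT. So is the logarithmic cycle problem, which is not definable in fixed-point logic with counting (Theorem 6.1).

The proof borrows three ideas. Passing to a maximal heavy subset comes from work on spread families (Alweiss et al., 2021; Kupavskii & Zakharov, 2024). Our score for exceptional distributions and its logarithmic potential are modeled on sensitivities and ridge leverage scores (Langberg & Schulman, 2010; Cohen et al., 2016). Circuit balancing is due to Valiant et al. (1983). The new ingredient is the decomposition in Theorem 4.1.

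## 2 NEIGHBOR CLASSIFICATION AND EQUIVARIANT COMPUTATION

Graphs are finite, directed and loop-free. An undirected edge is a pair of opposite arcs. We write $n$ for the number of nodes.

**Definition 2.1** (Path Type). *The $l$-path type of an edge $(u,v)$ is $(i_2,\dots,i_l)\in\{0,1\}^{l-1}$, where $i_t=1$ if and only if some path with $t$ edges and no repeated node leads from $u$ to $v$.*

An l-div AC-GNN aggregates separately over the edges of each type. The l-div graded modal logic has counting modalities for each type. Let $C^d$ denote first-order logic with counting quantifiers and $d$ variables.

**Proposition 1** (Atserias et al., 2021). *For every $d$ there are two $C^d$-equivalent undirected graphs with $O(d)$ nodes, exactly one of which has a Hamiltonian cycle.*

Path types reveal whether there is a cycle of length $l+1$. Hence WL needs dimension $\Omega(l)$ to determine them. We will instead let the computation choose, from its input, which sets of nodes carry features.

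**Definition 2.2** (Equivariant Program). *A table is a finite set of rows of a fixed length. Each entry is an atom (an element of the unordered input), a finite set of atoms, or a rational number. An equivariant program is a finite program, with loops controlled by emptiness of tables, built from the following instructions.*

- *Join: form the product, union or difference of two tables.*
- *Mask: keep the rows that pass an equality, membership or numerical comparison test.*
- *Combine: append to each row a singleton, union, intersection, difference or cardinality formed from its entries, the empty set, or a polynomial-time function of its numerical entries.*
- *Expand: extend each row by every subset of one of its set entries, or by every natural number below one of its numerical entries.*
- *Aggregate: group the rows by some columns and sum a numerical column.*

*The cost of a run is the total size of all tables read and written, with numbers in binary.*

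No instruction orders atoms or selects one of them. A numerical function is stored as the table of its nonzero values. Subcomputations run in parallel by carrying their identifiers in extra columns.

**Lemma 2.1.** *Permuting the input atoms permutes every table of the run in the same way. A query decided by an equivariant program of polynomial cost is in CPT.*

A color-coding hash function cannot be formed in this model, since it separates nodes that automorphisms may exchange. This raises two questions.

1. What small equivariant summary of a family of paths records how the family avoids other paths?
2. How can many summaries be merged without losing a rare but essential path?

Sections 3 and 4 answer them in turn. All proofs are in Appendix A.

## 3 GAPPED LAWS

### 3.1 LAWS AND SKETCHES

Fix a finite set $V$ and an integer $k\ge1$.

**Definition 3.1** (Law). *A law of degree $j\le k$ is a nonnegative measure $\nu$ of mass at most $1$ on the $j$-subsets of $V$. Put*

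$$\hat\nu(S)=\nu\{A:S\subseteq A\},\qquad \nu[B]=\nu\{A:A\cap B=\emptyset\}.$$

*The law is $\delta$-gapped if, for every $B$ with $|B|\le k-j$, either $\nu[B]=0$ or $\nu[B]\ge\delta$.*

**Definition 3.2** (Sketch). *A $\xi$-sketch of $\nu$ is a function $\tilde\nu$ on subsets of $V$ with $\max(0,\hat\nu-\xi)\le\tilde\nu\le\hat\nu$.*

Since $\sum_S\hat\nu(S)\le2^j$, rounding a sketch down to multiples of $\eta$ leaves at most $2^j/\eta$ nonzero values and adds at most $\eta$ to its error. Our programs store only sketches. The laws themselves appear only in the analysis. For a gapped law, a small additive error in the mass $\hat\nu(\emptyset)$ is also a small relative error.

### 3.2 DISJOINT PRODUCTS

For two measures on sets define

$$(\nu_1*\nu_2)(A)=\sum_{A=A_1\sqcup A_2}\nu_1(A_1)\nu_2(A_2).$$

This product is bilinear and associative, and its mass is at most the product of the masses.

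**Lemma 3.1.** *Let $\nu_1,\nu_2$ be laws whose degrees sum to at most $j\le k$. From $\xi$-sketches of them, an equivariant program computes a $(4^{j+1}\xi+\eta)$-sketch of $\nu_1*\nu_2$ with values in $\eta\mathbb Z$. Its cost is polynomial in $2^k$ and the size of its input.*

For $1\le j\le k$ set

$$p_j=\Big(\frac{j}{2k}\Big)^6,\qquad \theta_j=p_j^3 .$$

Using $j\ln(2k/j)\le 2k/e$, we have

$$p_j\le\tfrac1{64},\qquad p_j^{-j}\le2^{7k},\qquad p_i\le p_j/64\ \text{ for } i\le j/2. \tag{1}$$

**Definition 3.3** (Item and Candidate). *An item of degree $j$ is a triple $(W,C,\nu)$. Here $W>0$ is a weight, $C$ is a set of at most $j$ elements, called the core, and $\nu$ is a law of degree $j$ such that:*

*(I1) every set in the support of $\nu$ contains $C$, and $\hat\nu(T)\le\theta_j^{|T|}$ whenever $T\cap C=\emptyset$;*

*(I2) $\nu[\emptyset]\ge1-k\theta_j$;*

*(I3) $\nu$ is $e^{-64p_jk}$-gapped.*

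*A candidate satisfies the same conditions with $\theta_j/2$ in (I1) and $e^{-5p_jk}$ in (I3).*

**Lemma 3.2.** *Take at most five items $(W_a,C_a,\nu_a)$ whose degrees sum to $j$ and are each at most $j/2$. If two cores intersect, the disjoint product of the laws is zero. Otherwise this product, with weight $\prod_aW_a$ and core $\bigcup_aC_a$, is a candidate of degree $j$.*

Merging candidates will raise their gap to the fourth power. The last inequality in (1) absorbs this loss each time the degree doubles. The middle inequality keeps the number of cores single-exponential.

## 4 CORE REFINEMENT ALGORITHM

A mixture of gapped laws need not be gapped, because a component of tiny weight may be the only one that avoids some set $B$. We must find such components without enumerating the sets $B$.

Fix $j$, and write $p=p_j$, $\theta=\theta_j$ and $q=p/(1-p)$. For the analysis, let $R$ contain each element of $V$ independently with probability $p$. Put

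$$\chi_T(R)=\prod_{v\in T}\frac{\mathbf 1[v\in R]-p}{1-p},\qquad f_\nu(R)=\sum_{A\subseteq R}\nu(A)p^{-|A|}.$$

The $\chi_T$ form an orthogonal basis, with $|\chi_T|\le1$ and $\mathbb E\chi_T^2=q^{|T|}$. Moreover,

$$\mathbb E[f_\nu\chi_T]=\hat\nu(T),\qquad f_\nu=\sum_Tq^{-|T|}\hat\nu(T)\chi_T. \tag{2}$$

We use the constants

$$\tau=2^{-k},\quad L=2k+2,\quad\gamma=2^{-2k-2},\quad\Lambda=2^{20k},\quad X=1+\frac{2(L+1)}{\gamma},\quad \xi_*=\frac{\gamma}{\Lambda(1+X)^2}.$$

Note that $\xi_*=2^{-O(k)}$.

Let $\nu,\mu$ be laws of degree at most $j$. We regard $\nu$ as exceptional for $\mu$ when $\mathbb E[f_\nu/(f_\mu+\tau)]$ is large. We test for this by a sparse quadratic relaxation. For sets $T,U$ of size at most $k$, let $b_T=\hat\nu(T)$ and

$$G_{T,U}=\mathbb E[f_\nu(f_\mu+\tau)\chi_T\chi_U]=\sum_{S,S'}\frac{\hat\nu(S)\big(\hat\mu(S')+\tau\mathbf 1[S'=\emptyset]\big)}{q^{|S|+|S'|}}\,\mathbb E[\chi_S\chi_{S'}\chi_T\chi_U]. \tag{3}$$

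The last expectation is an explicit product: an element lying in exactly $m$ of the four sets contributes $p+(1-p)(-q)^m$. No sampling is needed. Define $\tilde b$ and $\tilde G$ by substituting sketches for $\hat\nu$ and $\hat\mu$, and put

$$\tilde J(x)=2\tilde b^\top x-x^\top\tilde Gx,\qquad \tilde r(x)=\tilde b-\tilde Gx .$$

---

**Algorithm 1** Exception Test

**Input:** $\xi_*$-sketches of $\nu$ and $\mu$

**Initialize:** $x\leftarrow0$

**While** $\tilde J(x)\le L+1$ and $\|\tilde r(x)\|_\infty\ge\gamma$: simultaneously for all $T$ with $|\tilde r(x)_T|\ge\gamma$, add $(\gamma/\Lambda)\operatorname{sign}\tilde r(x)_T$ to $x_T$.

**Output:** reject if $\tilde J(x)>L+1$, and accept otherwise.

---

**Lemma 4.1.** *Algorithm 1 is an equivariant program of cost polynomial in $2^k$ and the size of its input. If it rejects, then $\mathbb E[f_\nu/(f_\mu+\tau)]>L$. If it accepts, then for every $B$ with $|B|\le k$,*

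$$\nu[B]\le2^{-k-1}+\Big((5L+6)\,e^{2pk}\Big(\tau+\sum_{(A\cup A')\cap B=\emptyset}\nu(A)\mu(A')p^{-|A\cap A'|}\Big)\Big)^{1/2}. \tag{4}$$

If all sets in the support of $\nu$ contain $S$, let $\nu^S$ be the law obtained by deleting $S$ from them. A sketch of $\nu^S$ is obtained by keeping the values of $\tilde\nu$ on sets disjoint from $S$.

---

**Algorithm 2** Core Refinement

**Input:** candidates $(W_\alpha,C_\alpha,\nu_\alpha)$ of degree $j$, given by sketches, and numbers $\zeta,\eta\in(0,1)$

**Initialize:** $\omega_\alpha\leftarrow W_\alpha$. Write $\omega(S)=\sum_{\alpha:S\subseteq C_\alpha}\omega_\alpha$.

**While** $\omega(\emptyset)>\zeta\sum_\alpha W_\alpha$:

1. Call $S$ *heavy* if $\omega(S)\ge(\theta/4)^{|S|}\omega(\emptyset)$.
2. In parallel, for every inclusion-maximal heavy $S$:
   - Let $I=\{\alpha:S\subseteq C_\alpha,\ \omega_\alpha>0\}$ and $\pi_\alpha=\omega_\alpha/\omega(S)$.
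   - For all $\alpha\in I$, run Algorithm 1 on $\nu_\alpha^S$ and $\mu=\sum_{\beta\in I}\pi_\beta\nu_\beta^S$. Remove all rejected $\alpha$ from $I$. Repeat, with $\pi$ unchanged, until none is rejected.
   - Output $(W,S,\nu)$, where $W=2^{-j}\sum_{\alpha\in I}\omega_\alpha$ and $\nu=\sum_{\alpha\in I}\omega_\alpha\nu_\alpha/\sum_{\alpha\in I}\omega_\alpha$. Its sketch is the same average of sketches, rounded down to $\eta\mathbb Z$.
3. Multiply $\omega_\alpha$ by $1-2^{-j}m_\alpha$, where $m_\alpha$ counts the final sets $I$ of this round that contain $\alpha$.

---

**Theorem 4.1** (Canonical Gapped Decomposition). *Suppose the input sketches have error $\xi\le\xi_*$. Algorithm 2 outputs at most $2^{O(k)}\log(2/\zeta)$ items of degree $j$, with $(\xi+\eta)$-sketches. The final weights $\omega_\alpha$ are nonnegative, and*

$$\sum_\alpha W_\alpha\nu_\alpha=\sum_{\rm items}W\nu+\sum_\alpha\omega_\alpha\nu_\alpha,\qquad \sum_\alpha\omega_\alpha\le\zeta\sum_\alpha W_\alpha,\qquad\sum_{\rm items}W\le\sum_\alpha W_\alpha. \tag{5}$$

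*The algorithm is an equivariant program of cost polynomial in $2^k$, $1/\eta$, $\log(2/\zeta)$ and the size of its input.*

The bound on the number of items does not depend on the number of candidates. This allows the theorem to be applied repeatedly.

## 5 EQUIVARIANT COUNTING FRAMEWORK

**Definition 5.1** (Circuit). *A homogeneous monotone circuit is an acyclic network of gates, each labeled with a positive degree. Variable gates $x_v$, for $v\in V$, have degree $1$. A sum gate has an unordered, possibly empty, set of inputs of its own degree. A product gate has a left and a right input, whose degrees add up to its own. The size is the number of gates and wires. For a gate $g$, let $Z_g$ be the sum of the coefficients of the multilinear monomials in the polynomial computed by $g$.*

Neither the gates nor the variables are ordered. We need the balancing construction of Valiant et al. (1983), and check that it makes no choices.

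**Lemma 5.1.** *From a circuit of size $s$ and degree at most $k$, an equivariant program of cost $(sk)^{O(1)}$ constructs a system of homogeneous polynomials that includes those of all gates and has the following form. Each member of degree $1$ is given as a nonnegative integer combination of variables. Each member of degree $j\ge2$ is given as a nonnegative integer combination of products of at most five members, whose degrees lie in $[1,j/2]$ and sum to $j$.*

**Theorem 5.1** (Color Coding Without Choice). *There is an equivariant program that, given a homogeneous monotone circuit of size $s$ and degree at most $k$, and $\varepsilon\in\{\frac12,\frac13,\dots\}$, computes for every gate $g$ a number $\tilde Z_g$ with*

$$(1-\varepsilon)Z_g\le\tilde Z_g\le Z_g .$$

*Its cost is $(2^ks/\varepsilon)^{O(1)}$. In particular, it decides exactly whether $Z_g>0$.*

A *pattern* is a graph $F$ on $\{1,\dots,k\}$, supplied as a numerical code. Its treewidth is that of the underlying undirected graph. Given lists $Q_1,\dots,Q_k$ of nodes of the input graph, an *embedding* is an injective homomorphism $\varphi$ from $F$ with $\varphi(a)\in Q_a$ for all $a$.

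**Theorem 5.2.** *There is an absolute constant $c$ with the following property. For every $w$, one equivariant program counts the embeddings of any given $k$-node pattern of treewidth at most $w$, within relative error $\varepsilon$, at cost $O_w\big((2^kn^{w+1}/\varepsilon)^c\big)$. It returns zero exactly when there is no embedding.*

Other uses of color coding follow in the same way. For example, let $\mathcal F$ be an unordered family of $r$-sets. The polynomial $\big(\sum_{A\in\mathcal F}(\sum_{v\in A}x_v)^r\big)^m$ has $Z$ equal to $m!\,(r!)^m$ times the number of packings of $m$ disjoint members. These packings can therefore be approximately counted at equivariant cost $(2^{rm}|\mathcal F|/\varepsilon)^{O(1)}$.

## 6 LOGIC EXPRESSIVE POWER OF EQUIVARIANT PROGRAMS

**Corollary 6.1.** *The $l$-path types of all edges can be computed by an equivariant program of cost $2^{O(l)}n^{O(1)}$. After this computation, the simple-path versions of l-div color refinement, l-div AC-GNNs and l-div graded modal logic are evaluated by ordinary message passing on an edge-labeled graph.*

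**Theorem 6.1.** *For all fixed $a$ and $w$, the existence of an embedding of a given pattern with at most $a\log_2n$ nodes and treewidth at most $w$ is decidable in CPT. In particular, the following queries are in CPT:*

- *the graph has a simple path of length $\lfloor\log_2n\rfloor$;*
- *the graph has a simple cycle of length $\lfloor\log_2n\rfloor$.*

*The second query is not invariant under $C^d$-equivalence for any fixed $d$. It is therefore beyond fixed-point logic with counting and every fixed level of the WL hierarchy.*

The dependence on $k$ is optimal up to the constant in the exponent, assuming the Exponential Time Hypothesis. Indeed, ordinary algorithms simulate equivariant programs with polynomial overhead, and the case $k=n$ includes Hamiltonian cycle (Impagliazzo et al., 2001). Our constants are large, and the exponent of $n$ is $O(w+1)$, where ordered algorithms achieve about $w+1$. The results concern expressive power and cost, and make no claim about training.

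## REFERENCES

N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.

Anonymous. Enhancement of GNN's expressive power via reconsidering modal logic. Manuscript.

A. Atserias, A. Dawar, J. Ochremiak. On the power of symmetric linear programs. *J. ACM*, 2021.

M. Bannach, T. Tantau. On the descriptive complexity of color coding. *STACS*, 2019.

A. Björklund, D. Lokshtanov, S. Saurabh, M. Zehavi. Approximate counting of k-paths: deterministic and in polynomial space. *ICALP*, 2019.

A. Blass, Y. Gurevich, S. Shelah. Choiceless polynomial time. *Ann. Pure Appl. Logic*, 1999.

A. Blass, Y. Gurevich, S. Shelah. On polynomial time computation over unordered structures. *J. Symb. Logic*, 2002.

G. Bouritsas, F. Frasca, S. Zafeiriou, M. Bronstein. Improving graph neural network expressivity via subgraph isomorphism counting. *IEEE TPAMI*, 2022.

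Y. Chen, J. Flum, X. Huang. Slicewise definability in first-order logic with bounded quantifier rank. *CSL*, 2017.

M. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.

X. Dai, Y. Li, B. Lin, Y. Zhai. Can graph neural networks learn colorful k-path? arXiv:2612.05095, 2026.

A. Dawar, D. Richerby, B. Rossman. Choiceless polynomial time, counting and the Cai-Fürer-Immerman graphs. *Ann. Pure Appl. Logic*, 2008.

F. Fomin, D. Lokshtanov, F. Panolan, S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM*, 2016.

R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

T. Koana. Approximate counting of k-paths in $O^*(2^k)$ time. arXiv:2609.26246, 2026.

I. Koutis. Faster algebraic algorithms for path and packing problems. *ICALP*, 2008.

A. Kupavskii, D. Zakharov. Spread approximations for forbidden intersections problems. *Adv. Math.*, 2024.

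M. Langberg, L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

D. Lokshtanov, S. Saurabh, M. Zehavi. Efficient computation of representative weight functions with applications to parameterized counting. *SODA*, 2021.

C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

OpenAI. Choiceless polynomial time with counting does not capture polynomial time. Preprint, github.com/openai/math, 2026.

F. Panolan, S. Saurabh, M. Zehavi, J. Xue. Counting paths and trees via exterior algebra. arXiv:2609.14682, 2026.

R. Paolino, S. Maskey, P. Welke, G. Kutyniok. Weisfeiler and Leman go loopy. *NeurIPS*, 2024.

L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*, 1983.

K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

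# A PROOFS

## A.1 PROOFS OF EQUIVARIANT COMPUTATION

*Proof of Lemma 2.1.* Every instruction commutes with permutations of atoms, and emptiness tests are invariant. This proves the first claim.

For the second, code rows and tables as hereditarily finite sets, and numbers as bit strings indexed by ordinals. Join, Mask and the set operations are comprehension terms, and cardinality is a primitive of CPT. Polynomial-time functions of bit strings can be simulated because bit strings are ordered. The subsets of $S$ are generated in $|S|$ rounds by adjoining singletons in all possible ways. To sum a column, count the rows carrying each value, and then process the distinct values in numerical order. Each simulation has polynomial overhead in steps and in objects. $\square$

## A.2 PROOFS OF GAPPED LAWS

*Proof of Lemma 3.1.* The sum $\sum_{T\subseteq A_1\cap A_2}(-1)^{|T|}$ is the indicator that $A_1$ and $A_2$ are disjoint. A subset of a disjoint union splits uniquely. Hence

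$$\widehat{\nu_1*\nu_2}(S)=\sum_{S=S_1\sqcup S_2}\ \sum_{T\subseteq V}(-1)^{|T|}\,\hat\nu_1(S_1\cup T)\,\hat\nu_2(S_2\cup T).$$

Evaluate the right side on the sketches. If $|S|>j$, both the result and the true value are zero. Otherwise there are at most $2^j$ splits, and the error for each is at most

$$\xi\sum_T\big(\hat\nu_1(T)+\hat\nu_2(T)\big)\le2^{j+1}\xi .$$

Subtract $2\cdot4^j\xi$, take the positive part, and round down to $\eta\mathbb Z$. This gives the required sketch. All nonzero terms are found by joining the two tables and expanding the subsets of the two sets in each row. $\square$

*Proof of Lemma 3.2.* Intersecting cores clearly give the zero product. Assume that the cores are disjoint, and let $C$ be their union. Write $j_a$ for the degrees and put $\theta'=2^{-18}\theta_j$, so that $\theta_{j_a}\le\theta'$. Sample $A_a$ independently from $\nu_a$, treating missing mass as failure.

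For (I1), let $T$ be disjoint from $C$. There are at most $5^{|T|}$ ways to distribute $T$ among the factors. So $T\subseteq\bigcup_aA_a$ has probability at most $(5\theta')^{|T|}\le(\theta_j/2)^{|T|}$.

For (I2), some sample fails with probability at most $5k\theta'$. If two samples intersect, then some $A_a\setminus C_a$ meets the union of the other samples. For each $a$, conditioning on the others shows that this has probability at most $k\theta'$. The missing mass is thus at most $10k\theta'\le k\theta_j$.

For (I3), let $|B|\le k-j$, and suppose that pairwise disjoint sets $A_a^\circ$ in the respective supports avoid $B$. Draw the samples in turn, and require $A_a$ to avoid

$$B\cup\bigcup_{b<a}A_b\cup\bigcup_{b>a}A_b^\circ .$$

This set has at most $k-j_a$ elements. If the earlier steps succeeded, it is avoided by $A_a^\circ$. So step $a$ succeeds with conditional probability at least $e^{-64p_{j_a}k}\ge e^{-p_jk}$. All steps succeed with probability at least $e^{-5p_jk}$, and then the samples are disjoint and avoid $B$. $\square$

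## A.3 PROOFS OF CORE REFINEMENT ALGORITHM

*Proof of Lemma 4.1.*

**Matrix bounds.** The expectation on the right of (3) has absolute value at most $1$. It vanishes if some element lies in exactly one of the four sets. So, given three of the sets, at most $8^k$ choices of the fourth contribute. Only $|S|,|S'|\le j$ matter, and $q^{-2j}\le2^{14k}$ by (1).

Thus $\tilde G$ is symmetric, with absolute row sums at most

$$2^{14k}\cdot2^k\cdot2^{k+1}\cdot8^k\le\Lambda .$$

Replacing one sketch at a time, each entry of $G-\tilde G$ has absolute value at most

$$2^{14k}\cdot 8^k\,(2^{k+1}+2^k)\,\xi_*\le\Lambda\xi_* .$$

Also $\|b-\tilde b\|_\infty\le\xi_*$ and $\|\tilde b\|_1\le2^k$.

**Progress.** Write a step as $x\mapsto x+hz$, where $h=\gamma/\Lambda$ and $z$ has entries in $\{0,\pm1\}$. It increases $\tilde J$ by

$$2h\,\tilde r^\top z-h^2z^\top\tilde Gz\ \ge\ (2h\gamma-h^2\Lambda)\|z\|_1=\gamma\|hz\|_1 .$$

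So $\tilde J(x)\ge\gamma\|x\|_1$ throughout, and there are at most $1+(L+1)\Lambda/\gamma^2$ steps. Before each step, $\|x\|_1\le(L+1)/\gamma$. The step itself satisfies $\|hz\|_1\le\|\tilde r\|_1/\Lambda\le1+\|x\|_1$. Hence $\|x\|_1\le X$ at all times.

The entries of $x$ are multiples of $h$, so $x$ has at most $X/h=2^{O(k)}$ nonzero entries. To compute $\tilde Gx$, join the table of $x$ with the two sketches, expand the subsets of the union of the three sets, and aggregate. The full matrix is never formed. This proves the cost bound.

Define $J$ and $r$ from $b$ and $G$ in the same way as $\tilde J$ and $\tilde r$. The choice of $\xi_*$ gives $|J-\tilde J|\le1$ and $\|r-\tilde r\|_\infty\le\gamma$ throughout the run.

**Rejection.** Let $\psi=\sum_Tx_T\chi_T$. Since $f_\nu\ge0$, and $2\psi-a\psi^2\le1/a$ for $a>0$,

$$L<J(x)=\mathbb E\big[f_\nu\big(2\psi-(f_\mu+\tau)\psi^2\big)\big]\le\mathbb E\frac{f_\nu}{f_\mu+\tau}.$$

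**Acceptance.** Now $J(x)\le L+2$, $\|r\|_\infty\le2\gamma$ and $\|x\|_1\le(L+1)/\gamma$. Therefore

$$x^\top Gx=J(x)-2r^\top x\le5L+6 .$$

Let $y_T=(-1)^{|T|}\mathbf 1[T\subseteq B]$. Then $\|y\|_1\le2^k$, and $b^\top y=\nu[B]$ by inclusion-exclusion. The matrix $G$ is positive semidefinite by (3), so

$$\nu[B]=r^\top y+x^\top Gy\le2^{-k-1}+\sqrt{(5L+6)\,y^\top Gy}.$$

Finally, $\sum_Ty_T\chi_T=(1-p)^{-|B|}\mathbf 1[R\cap B=\emptyset]$. This gives

$$y^\top Gy=(1-p)^{-|B|}\Big(\tau\,\nu[B]+\sum_{(A\cup A')\cap B=\emptyset}\nu(A)\mu(A')p^{-|A\cap A'|}\Big).$$

Since $(1-p)^{-k}\le e^{2pk}$, inequality (4) follows. $\square$

*Proof of Theorem 4.1.* Fix a round and a maximal heavy set $S$. One exists because $\emptyset$ is heavy.

**Half of the group survives.** Let $\mu_0,\mu_1,\dots$ be the successive values of $\mu$, and put $g_i=f_{\mu_i}$. Let $D_i$ be the set rejected when testing against $\mu_i$. By Lemma 4.1 and the inequality $1-1/a\le\ln a$,

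$$L\,\pi(D_i)\le\mathbb E\frac{g_i-g_{i+1}}{g_i+\tau}\le\mathbb E\ln\frac{g_i+\tau}{g_{i+1}+\tau}.$$

The right sides telescope. By Jensen's inequality and $\mathbb Eg_0\le1$, their sum is at most $\ln(1+1/\tau)\le L/2$. So the final set $I$ has $\pi(I)\ge1/2$. The output law is $\nu=\sum_{\alpha\in I}\pi'_\alpha\nu_\alpha$, where $\pi'_\alpha=\pi_\alpha/\pi(I)$.

**Conditions (I1) and (I2).** Condition (I2) passes to convex combinations. Every set in the support of $\nu$ contains $S$, and $|S|\le j$.

If $T$ is nonempty and disjoint from $S$, then $S\cup T$ is not heavy. Hence

$$\pi'\{\alpha:T\subseteq C_\alpha\}\le\frac{2\,\omega(S\cup T)}{\omega(S)}\le2(\theta/4)^{|T|}\le(\theta/2)^{|T|}.$$

The final bound also holds for $T=\emptyset$. For any $T$ disjoint from $S$, split the candidates according to $T'=T\cap C_\alpha$. This gives

$$\hat\nu(T)\le\sum_{T'\subseteq T}(\theta/2)^{|T'|}(\theta/2)^{|T\setminus T'|}=\theta^{|T|}.$$

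**Condition (I3).** Put $u=pk\le k/64$. Let $|B|\le k-j$ and $\nu[B]>0$. Then $B\cap S=\emptyset$.

If $k\theta\le1/4$, conditions (I1) and (I2) already give

$$\nu[B]\ge1-2k\theta\ge e^{-4k\theta}\ge e^{-64u}.$$

Assume now that $k\theta>1/4$. Then $u\ge k^{2/3}/2$, and consequently

$$e^{19u}\ge(19u)^4/24\ge80k+128. \tag{6}$$

Some $\alpha\in I$ has $\nu_\alpha[B]>0$. Since it is a candidate, $\nu_\alpha^S[B]=\nu_\alpha[B]\ge e^{-5u}\ge2^{-k}$. It was accepted against the final $\mu$, which satisfies $\mu\le\nu^S$.

For any $A$ with $|A|\le j$, the Cauchy-Schwarz inequality and (I1) give

$$\sum_{A'\cap B=\emptyset}\mu(A')p^{-|A\cap A'|}\le\sqrt{\nu[B]}\,\Big(\sum_{T\subseteq A}p^{-2|T|}\theta^{|T|}\Big)^{1/2}\le\sqrt{\nu[B]}\,(1+p)^{j/2}\le e^u\sqrt{\nu[B]}.$$

Apply (4) to $\nu_\alpha^S$ and $\mu$, using $5L+6=10k+16$. We obtain

$$\tfrac14e^{-10u}\le(10k+16)\,e^{3u}\big(\tau+\sqrt{\nu[B]}\big).$$

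By (6), $\tau+\sqrt{\nu[B]}\ge2e^{-32u}$. Since $\tau=2^{-k}\le e^{-32u}$, we conclude that $\nu[B]\ge e^{-64u}$. So every output is an item.

**Weights.** A core has at most $2^j$ subsets, so $m_\alpha\le2^j$ and the weights stay nonnegative. Step 3 removes exactly the weight transferred to the new items. Together with the stopping rule, this proves (5). Averaging preserves the sketch error, and rounding adds at most $\eta$.

**Size and cost.** Put $H=(8/\theta)^j$, which is at most $2^{24k}$ by (1). Since $\sum_S\omega(S)\le2^j\omega(\emptyset)$, a round has at most $H$ heavy sets. Each output of the round has weight at least

$$2^{-j-1}(\theta/4)^j\omega(\emptyset)=\omega(\emptyset)/(2H).$$

So there are at most $1+2H\ln(1/\zeta)$ rounds, which gives the bound on the number of items.

An item is identified by its round number and its core. Heavy sets are found by expanding the cores. Each repetition of the tests, except the last, removes a candidate. Each round adds $O(k)$ bits to the weights $\omega_\alpha$. The cost bound now follows from Lemma 4.1. $\square$

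## A.4 PROOFS OF EQUIVARIANT COUNTING FRAMEWORK

*Proof of Lemma 5.1.* For a product gate $c$, let $c^+$ be its input of larger degree, taking the right input in case of a tie. Let $c^-$ be the other input.

A *spine* is a path that moves from a sum gate to any of its inputs, and from a product gate $c$ to $c^+$. Write $[g]$ for the polynomial of $g$. The weight of a spine is the product of $[c^-]$ over the product gates $c$ that it leaves. For $\deg g\ge\deg h$, let $[g:h]$ be the sum of the weights of all spines from $g$ to $h$. It is homogeneous of degree $\deg g-\deg h$, and $[g]=\sum_v[g:x_v]\,x_v$.

Let $\Phi_m$ be the set of product gates $c$ with $\deg c>m\ge\deg c^+$. A spine from degree above $m$ to degree at most $m$ leaves exactly one gate of $\Phi_m$. Therefore

$$[g]=\sum_{c\in\Phi_m}[g:c]\,[c^-]\,[c^+],\qquad m=\tfrac12\deg g\ge1, \tag{7}$$

$$[g:h]=\sum_{c\in\Phi_m}[g:c]\,[c^-]\,[c^+:h],\qquad m=\tfrac12(\deg g+\deg h),\quad\deg g>\deg h. \tag{8}$$

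Terms containing a bracket of negative degree are omitted.

Let $j\ge2$ be the degree of the left side. Every factor has degree at most $j/2$, except possibly $[c^-]$ in (8), which has degree at most $j$. If its degree is at least $2$, expand it by (7). This leaves at most five factors, each of degree at most $j/2$.

Brackets of degree $0$ are integers, and are absorbed into the coefficients. Brackets of degree $1$ are linear forms. Both kinds are computed explicitly by recursion along the circuit, which involves only brackets of degree at most $1$.

A derivation of a monomial consists of at most $2k$ paths through sum gates, and each such path has at most $2^s$ choices. So all coefficient sums are at most $2^{O(ks)}$. Every bracket and every term is indexed by a bounded tuple of gates. The construction is therefore an equivariant program of polynomial cost. $\square$

*Proof of Theorem 5.1.* Apply Lemma 5.1. For a member $P$ of the system, let $P(\mathbf 1)$ be the sum of its coefficients. Let $M_P$ be the measure that gives a set $A$ the coefficient of $\prod_{v\in A}x_v$ in $P$. Thus $M_{P+P'}=M_P+M_{P'}$ and $M_{PP'}=M_P*M_{P'}$.

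Compute $K=\max(1,\max_PP(\mathbf 1))\le2^{O(ks)}$, and put $\zeta=\varepsilon/(2k^2K)$. Let $\eta$ be the largest power of two with

$$2^{42k}\eta\le\min(\xi_*,\ \varepsilon4^{-k}/2).$$

Then $1/\eta\le2^{O(k)}/\varepsilon$.

By increasing degree $j$, we compute for each member $P$ a table of items such that:

(a) $\sum W\le P(\mathbf 1)$, and $\sum W\nu\le M_P$ as measures;

(b) the measure $M_P-\sum W\nu$ has mass at most $j^2\zeta P(\mathbf 1)$;

(c) each law has a $2^{42j}\eta$-sketch with values in $\eta\mathbb Z$.

**Degree one.** A term $a\,x_v$ with $a>0$ gives a candidate with weight $a$, core $\{v\}$, and the point mass at $\{v\}$ as its law. Its sketch is exact. Apply Algorithm 2. Theorem 4.1 gives (a), (b) and (c).

**Higher degree.** For each term $a\,P_1\cdots P_m$ of $P$ with $a>0$, form all tuples of items of $P_1,\dots,P_m$ with pairwise disjoint cores. By Lemma 3.2 these give candidates, and we multiply their weights by $a$. The omitted tuples have product zero.

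Compute the sketches by at most four applications of Lemma 3.1, and run Algorithm 2 on all candidates of $P$. An error bound $\xi\ge\eta$ grows by a factor of at most $2^{2j+3}$ in each product, and by a factor of at most $2$ in the final rounding. All errors are therefore at most

$$2^{8j+13}\cdot2^{21j}\eta\le2^{42j}\eta\le\xi_* .$$

So Theorem 4.1 applies, and (c) holds. Property (a) follows from (5) and the monotonicity of $*$.

For (b), let $j_1,\dots,j_m$ be the degrees of the factors in a term. Replace the measures $M_{P_i}$ by their approximations one at a time. Since $M_{P_i}$ has mass at most $P_i(\mathbf 1)$, the mass lost from this term is at most

$$\zeta\Big(\sum_ij_i^2\Big)\,a\prod_iP_i(\mathbf 1)\le\tfrac12j^2\zeta\,a\prod_iP_i(\mathbf 1).$$

Summed over all terms, this is at most $\frac12j^2\zeta P(\mathbf 1)$. Algorithm 2 loses at most a further $\zeta P(\mathbf 1)$. Since $j^2/2+1\le j^2$, property (b) follows.

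**Output.** For a gate $g$, return $\tilde Z_g=\sum W\tilde\nu(\emptyset)$, summed over the items of $[g]$. By (a), $0\le\tilde Z_g\le Z_g$. This settles the case $Z_g=0$.

Otherwise $Z_g\ge1$, and (b) gives

$$\sum W\nu[\emptyset]\ge Z_g-\varepsilon/2\ge(1-\varepsilon/2)Z_g .$$

By (I3), each $\nu[\emptyset]$ is zero or at least $e^{-k}$. So (c) gives $\tilde\nu(\emptyset)\ge(1-\varepsilon/2)\nu[\emptyset]$. Hence $\tilde Z_g\ge(1-\varepsilon)Z_g$.

**Cost.** Every member has at most $N=2^{O(k)}\log(2/\zeta)$ items, and hence at most $(sk)^{O(1)}N^5$ candidates. Every rounded sketch has at most $2^k/\eta$ rows. An item is identified by its member, round and core, and a candidate by a term and at most five items. Rows therefore have bounded length.

Weights are dyadic and at most $K$. The number of their fractional bits is multiplied by at most five in a product, and grows by at most $k$ per round. Degrees at least halve along the recursion, so products contribute a total factor of at most $5^{\log_2k}=k^{O(1)}$.

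Thus all table sizes, bit lengths and numbers of iterations are $(2^ks/\varepsilon)^{O(1)}$. $\square$

*Proof of Theorem 5.2.* The pattern is ordered, so we may compute an elimination forest of a chordal completion with clique size at most $w+1$. Standard dynamic programming over subsets of the pattern does this in $2^{O(k)}$ steps.

In this forest, adjacent pattern nodes are comparable. For each node $a$, let $S_a$ be the set of proper ancestors that have a neighbor in the subtree of $a$. Then $|S_a|\le w$, and $S_b\subseteq S_a\cup\{a\}$ for every child $b$ of $a$.

For each map $\sigma:S_a\to V$ define

$$P_{a,\sigma}=\sum_v x_v\prod_{b\text{ child of }a}P_{b,\,(\sigma\cup\{a\mapsto v\})|_{S_b}} .$$

Here $v$ ranges over the nodes of $Q_a$ for which all arcs between $a$ and $S_a$ are mapped to arcs. Multiply the polynomials of the roots, using the order of the pattern to bracket all products.

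This equivariantly builds a homogeneous monotone circuit of size $O(kn^{w+1})$. By induction on the forest, it computes $\sum_\varphi\prod_ax_{\varphi(a)}$, summed over all homomorphisms $\varphi$ that respect the lists. A term is multilinear exactly when $\varphi$ is injective. Apply Theorem 5.1. $\square$

## A.5 PROOFS OF LOGIC EXPRESSIVE POWER

*Proof of Corollary 6.1.* For each edge $(u,v)$ and each $t\le l$, take the directed path with $t$ edges as the pattern. Give its ends the lists $\{u\}$ and $\{v\}$, and its other nodes the list $V$. Build all the circuits of the preceding proof in parallel. Together they have size $(ln)^{O(1)}$ and degree at most $l+1$. Apply Theorem 5.1 with $\varepsilon=1/2$ and test each output for zero. The three l-div formalisms access the graph only through its node features and its typed edges. $\square$

*Proof of Theorem 6.1.* For $k\le a\log_2n$ and $\varepsilon=1/2$, the cost in Theorem 5.2 is polynomial in $n$. Lemma 2.1 then gives a CPT program. Paths and cycles have treewidth at most $2$, and their codes can be computed from the number $n$.

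Fix $d$ and take the two graphs of Proposition 1. They have the same number $m$ of nodes. Add $2^m-m$ isolated nodes to each. This preserves $C^d$-equivalence, because the bijections in the bijective pebble game extend by the identity on the new nodes. The resulting graphs have $n=2^m$ nodes, and exactly one of them has a simple cycle of length $\log_2n$.

Every sentence of fixed-point logic with counting, and every fixed WL level, is invariant under $C^d$-equivalence for some $d$. None of them can therefore decide this query. $\square$
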